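# On the Maximal Correlation Problem: An Approximation Threshold for Matrix–Vector Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal correlation problem asks for the maximum of a positive definite quadratic form in $n$ variables over a product of $m$ unit spheres. Horst's power method and its variants use the matrix only through matrix–vector products, and they may stop at a local maximum. This paper shows how far any randomized method of this kind can be improved in the worst case, when only products are counted. The answer is governed by a constant $\alpha_*$, which is given by a variational formula and satisfies $8/9\le\alpha_*<0.928$. We first prove that any fixed fraction $\alpha<\alpha_*$ of the absolute maximum can be reached with $m^{O(1)}\log n$ products, and any fixed fraction $\alpha<1$ with $2^{O(m)}\log n$ products. We then prove that any fixed fraction $\alpha>\alpha_*$ requires $2^{\Omega(m)}$ products when each set has at least $2^m$ variables, even for matrices with identity diagonal blocks. The exact value of $\alpha_*$ is left open.

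## 1. Introduction.

Let $A=[A_{ij}]\in R^{n\times n}$, $n\ge2$, be symmetric and positive definite, with diagonal blocks of orders $n_1,\dots,n_m$. Split $x\in R^n$ accordingly into $x_1,\dots,x_m$. The *maximal correlation problem* is to attain

$$r^*=r^*(A):=\max\{r(x):\ \|x_1\|=\dots=\|x_m\|=1\},\qquad r(x):=x^TAx. \tag{1}$$

Its stationary points solve the multivariate eigenvalue problem $Ax=\Lambda x$, where $\Lambda=\mathrm{diag}\{\lambda_1I^{[n_1]},\dots,\lambda_mI^{[n_m]}\}$. In the statistical application each set of variables is whitened, so that $A_{ii}=I$.

Chu and Watterson [3] treated the iteration of Horst [8] as a power method and proved that it increases $r$ monotonically. They also gave an example in which about 40% of random starts lead to a maximum that is only local. As directions for improvement they proposed multivariate shifts, Gauss–Seidel and SOR sweeps, and acceleration. We ask what any such improvement can achieve.

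By a *method* we mean a randomized procedure, in exact arithmetic, that learns about $A$ only from products $Av$ with adaptively chosen vectors $v$. Other computation is free. A step of Horst's iteration, shifted or not, costs one product. A Gauss–Seidel or SOR sweep costs at most $m$. Restarts and Krylov subspace acceleration are also covered. We call a feasible $x$ an *$\alpha$-solution* if $r(x)\ge\alpha r^*$.

For $m=1$ and fixed $\alpha<1$, the power method needs $O(\log n)$ products [9]. Simchowitz, El Alaoui and Recht [13] proved a lower bound of order $(1-\alpha)^{-1/2}\log n$ for $\alpha$ near $1$ and large $n$; see also [1]. For $m>1$, global optimality is understood when $m=2$ or $A$ is entrywise nonnegative [7, 15], and strategies for reaching the absolute maximum are studied in [14]. The best general guarantee known to us is the factor $2/\pi$ that comes from Nesterov's rounding of the semidefinite relaxation [11]. Improving this factor is NP-hard already when all $n_i=1$ [2]. That says nothing about products, since in this case $m$ of them reveal $A$. Exponential bounds on products are known when the vectors $v$ must have Kronecker structure [10]. For unrestricted vectors and fixed $\alpha$, we know of no earlier lower bound for (1) beyond order $\log n$.

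Our results concern a constant $\alpha_*\in[8/9,\,0.928)$ defined in (5) below.

The first result is an upper bound. For each fixed $\alpha<\alpha_*$, an $\alpha$-solution can be found with $m^{O(1)}\log n$ products. For each fixed $\alpha<1$, $2^{O(m)}\log n$ products suffice. Thus $2/\pi$ is not a barrier in this model. We do not claim that the work between products takes polynomial time.

The second and main result is the matching lower bound. For each fixed $\alpha>\alpha_*$, every method needs $2^{\Omega(m)}$ products when all $n_i\ge2^m$, even if $A_{ii}=I$. An exponential dimension is unavoidable in such a statement, because $n$ products determine $A$. The dependence on $m$ therefore jumps from polynomial to exponential exactly at $\alpha_*$.

Section 2 defines and estimates $\alpha_*$. Section 3 gives the algorithm. Section 4, which can be read independently of section 3, constructs the hard matrices. Section 5 returns to the methods of [3].

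## 2. Geometric Background.

Let $A$ be positive semidefinite, and write $A=F^TF$ with $F=[F_1,\dots,F_m]$. Put

$$C_i:=F_iF_i^T,\qquad q_i(y):=y^TC_iy,\qquad \phi(s):=\sum_i\sqrt{s_i}\quad(s\ge0). \tag{2}$$

We call $q(y)=(q_i(y))_i$ the *profile* of $y$. The function $\phi(q(y))=\sum_i\|F_i^Ty\|$ is a seminorm.

LEMMA 2.1. *We have $\sqrt{r^*}=\max_{\|y\|\le1}\phi(q(y))$. If $\|y\|\le1$ and each $x_i$ is a unit vector in the direction of $F_i^Ty$, then $r(x)\ge\phi(q(y))^2$.*

*Proof.* Use $\sqrt{r(x)}=\max_{\|y\|\le1}\sum_ix_i^TF_i^Ty$ and maximize over $x$ first. □

In particular $\|A\|\le r^*$.

The next definition describes a vector with a visible part and a hidden part. The hidden part has a profile suited to the visible one, whereas a method can reproduce only the average of such profiles. A bar denotes the average over $j=1,\dots,J$.

A *model* consists of positive semidefinite matrices $C_1,\dots,C_k$ of a common order, vectors $y_1,\dots,y_J$, a nonnegative vector $e\in R^k$, and nonnegative numbers $\theta$ and $\sigma_{ji}$, such that

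$$\overline{\|y_j\|^2}+\theta\le1,\qquad \overline{\sigma_{ji}}=1\quad(i=1,\dots,k). \tag{3}$$

With $q_i(y)=y^TC_iy$, its two values are

$$\mu:=\overline{\sum_i\sqrt{q_i(y_j)+\theta e_i\sigma_{ji}}},\qquad \nu:=\max_{\tau\ge0,\ \|y\|^2+\tau\le1}\phi(q(y)+\tau e). \tag{4}$$

Define

$$\alpha_*:=\inf\ (\nu/\mu)^2, \tag{5}$$

where the infimum is over all models with $\mu>0$. Describing a threshold by the worst finite instance follows the example of Raghavendra and Steurer [12]. By homogeneity, every model satisfies

$$\phi(q(y)+\tau e)\le\nu\sqrt{\|y\|^2+\tau}\qquad\text{for all } y \text{ and all }\tau\ge0. \tag{6}$$

THEOREM 2.2. *We have $8/9\le\alpha_*<0.928$.*

*Proof.* For $X,\sigma\ge0$ and $b=\sqrt{X+1}$,

$$(3b+\sigma-1)^2-8(X+\sigma)=(b+\sigma-3)^2+4\sigma(b-1)\ge0.$$

Taking square roots and rescaling gives, for all $X,Y,\sigma\ge0$,

$$\sqrt{8/9}\,\sqrt{X+Y\sigma}\le\sqrt{X+Y}+\tfrac13(\sigma-1)\sqrt Y.$$

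Insert $X=q_i(y_j)$, $Y=\theta e_i$ and $\sigma=\sigma_{ji}$, sum over $i$, and average over $j$. The last term disappears by (3). By (6) and concavity,

$$\sqrt{8/9}\,\mu\le\overline{\phi(q(y_j)+\theta e)}\le\nu .$$

For the other bound let $g(a,b):=\int_0^1\sqrt{ax^2+b}\,dx$. This function is concave and homogeneous of degree $1/2$. Let $\epsilon$ be the ratio $g_a/g_b$ of its partial derivatives at $(1,1/12)$, and define $\theta\in(0,1)$ by $\theta\epsilon=(1-\theta)/12$. The concave function $\tau\mapsto g(1-\tau,\tau\epsilon)$ is then stationary, hence maximal, at $\tau=\theta$.

Choose unit vectors $\omega_1,\dots,\omega_k\in R^3$ that become equidistributed as $k\to\infty$. Take $J=k$ and

$$C_i=k^{-2}\omega_i\omega_i^T,\qquad e_i=k^{-2}\epsilon,\qquad y_j=\sqrt{1-\theta}\,\omega_j .$$

Let $\sigma_{ji}$ be $(\frac14-(\omega_i^T\omega_j)^2)_+$ divided by its average over $j$. A coordinate of a uniform point on the sphere is uniform on $[-1,1]$, so these averages tend to $1/12$ uniformly in $i$. For the same reason,

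$$\frac{\mu}{\sqrt{1-\theta}}\to\int_0^1\max\{x,\tfrac12\}\,dx=\frac58,$$

$$\frac{\nu}{\sqrt{1-\theta}}\to g(1,\tfrac1{12})=\frac12\sqrt{\frac{13}{12}}+\frac{\ln(\sqrt{12}+\sqrt{13})}{24}<0.602 .$$

Finally, $(0.602/0.625)^2<0.928$. □

## 3. Power Method and Upper Bounds.

Take $F=A^{1/2}$. This matrix is never formed. We store a vector $y=Fx$ as the pair $(x,Ax)$. Inner products and profiles of stored vectors are then available, because $F^Ty=Ax$. If $W=\mathrm{diag}\{w_iI^{[n_i]}\}$ with $w\ge0$, then $\sum_iw_iC_iy=F(WAx)$, and storing this vector costs one product.

Let $\Pi$ be the orthogonal projection onto the complement of a stored subspace, and let $H=\Pi(\sum_iw_iC_i)\Pi$. From a standard Gaussian start, $O(\delta^{-1}\log(n/\eta))$ power steps give a Rayleigh quotient of at least $(1-\delta)\|H\|$ with probability $1-\eta$ [9]. We start instead from $\Pi FW^{1/2}\xi$ with $\xi$ standard Gaussian. This vector is distributed as $H^{1/2}\xi$, and the extra factor $H^{1/2}$ can only increase the Rayleigh quotient. If $H=0$ we return the zero vector.

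We always take $\eta$ to be $1/10$ divided by the number of calls, and we argue on the event that all calls succeed.

The first task is to find a shift $\Lambda\succeq A$ with $\sum_i\lambda_i=O(r^*)$. We use the diagonal scaling rule of [6] together with Gaussian rounding.

LEMMA 3.1. *With $O(m^2\log n)$ products one can find $\lambda_i>0$ such that $\sum_iC_i/\lambda_i\preceq I$ and $\sum_i\lambda_i\le54r^*$.*

*Proof.* The power method gives $h$ with $\|A\|\le h^2\le2\|A\|$. For $j=1,\dots,m^2$ put

$$h_{ji}:=\Big(h^2+\sum_{l<j}q_i(y_l)\Big)^{1/2},$$

and compute a unit vector $y_j$ whose Rayleigh quotient $\rho_j$ for $\sum_iC_i/h_{ji}$ is at least half the largest eigenvalue. Define $h_{m^2+1,i}$ by the same formula.

Let $y=\sum_j\xi_jy_j$ with independent standard Gaussians $\xi_j$. Every centered Gaussian vector $Z$ satisfies $(E\|Z\|^2)^{1/2}\le\sqrt{\pi/2}\,E\|Z\|$. Applying this to each $F_i^Ty$, and using $E\|y\|\le m$, we obtain

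$$\sum_ih_{m^2+1,i}\le mh+\sqrt{\pi/2}\,E\phi(q(y))\le3m\sqrt{r^*}.$$

Since $q_i(y_j)\le h^2$, we have $q_i(y_j)/h_{ji}\le3(h_{j+1,i}-h_{ji})$. Summing gives $\sum_j\rho_j\le9m\sqrt{r^*}$. The smallest $\rho_j$ is therefore at most $9\sqrt{r^*}/m$, and for this $j$ we take $\lambda_i=2\rho_jh_{ji}$. □

Fix these $\lambda_i$. Write $\langle w,s\rangle:=\sum_iw_is_i/\lambda_i$ and $|s|:=\sum_i|s_i|/\lambda_i$. Then $|q(y)|\le\|y\|^2$, and $|s_+|$ is the maximum of $\langle w,s\rangle$ over $w\in[0,1]^m$. For $s,s'\ge0$, the Cauchy–Schwarz inequality gives

$$\phi(s)-\phi(s')\le\sum_i\sqrt{(s_i-s_i')_+}\le\sqrt{54\,r^*\,|(s-s')_+|}. \tag{7}$$

For a subspace $V$ put $V^+:=V+C_1V+\dots+C_mV$. Fix a small $\delta>0$. The number $J$ and the weights in the following algorithm will be chosen later.

ALGORITHM 3.1. Set $V_0=\{0\}$. For $l=1,\dots,\lceil1/\delta\rceil$, perform this round.

1. For $j=1,\dots,J$, choose $w_j\in[0,1]^m$. Let $U_j$ be the orthogonal complement of $(V_{l-1}+\mathrm{span}\{z_1,\dots,z_{j-1}\})^+$. Use the power method to find $z_j\in U_j$ with $\|z_j\|\le1$ and

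$$\langle w_j,q(z)\rangle\le\|z\|^2\big(\langle w_j,q(z_j)\rangle+\delta\big)\qquad\text{for all }z\in U_j. \tag{8}$$

2. Set $V_l=(V_{l-1}+\mathrm{span}\{z_1,\dots,z_J\})^+$.

Finally, maximize $\phi(q(y))$ over the unit ball of the last subspace, and return the vector $x$ of Lemma 2.1.

The final maximization needs no products. Since $\dim V_l\le(m+1)(\dim V_{l-1}+J)$, the total number of products for fixed $\delta$ is

$$O\big(m^2\log n+J\log(nJ)+J(m+1)^{\lceil1/\delta\rceil}\big). \tag{9}$$

The choice of $U_j$ removes all cross terms within a round. For $y\in V_{l-1}$ and $\tau_j\ge0$, the vector $y'=y+\sum_j\sqrt{\tau_j}\,z_j\in V_l$ satisfies

$$q(y')=q(y)+\sum_j\tau_jq(z_j),\qquad\|y'\|^2\le\|y\|^2+\sum_j\tau_j. \tag{10}$$

The next step is the energy increment argument familiar from regularity lemmas.

LEMMA 3.2. *In some round $l$ there are $y^0\in V_{l-1}$ and $z^0\in\bigcap_jU_j$ with $\|y^0\|^2+\|z^0\|^2\le1$ and*

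$$\phi(q(y^0)+q(z^0))\ge(1-\sqrt\delta)\sqrt{r^*}. \tag{11}$$

*Proof.* Let $y^*$ be a maximizer in Lemma 2.1. The spaces $V_l\cap V_{l-1}^\perp$ are mutually orthogonal, so the component of $y^*$ in one of them has norm at most $\sqrt\delta$. Removing it lowers the seminorm $\phi(q(\cdot))$ by at most $\sqrt{\delta r^*}$. What remains is $y^0+z^0$, with $y^0\in V_{l-1}$ and $z^0\perp V_l$. Since $C_iy^0\in V_l$, its profile is $q(y^0)+q(z^0)$. □

THEOREM 3.3. *For each $\alpha<1$ there are a constant $C$ and a method that finds an $\alpha$-solution for every positive definite $A$, with probability at least $9/10$, using at most*

*(a) $Cm^C\log n$ products if $\alpha<\alpha_*$;*

*(b) $C^m\log n$ products in any case.*

*Proof.* (a) Take $J=\lceil m/\delta^2\rceil$. We choose the weights by online gradient ascent [16], starting each round with $w_1=0$. Once $z_j$ is known, let $(y_j,s_j,\theta_j)$ maximize $\phi(q(y)+s)$ over $y\in V_{l-1}$, $s\ge0$ and $\theta\ge0$, subject to

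$$\|y\|^2+\theta\le1,\qquad|s|\le1,\qquad\langle w_j,s-\theta q(z_j)\rangle\le\delta. \tag{12}$$

This needs no products. Let $g_j$ have entries $(s_{ji}-\theta_jq_i(z_j))/\lambda_i$, so that $\|g_j\|\le2$ and $w_j^Tg_j\le\delta$. Let $w_{j+1}$ be the point of $[0,1]^m$ nearest to $w_j+\delta g_j/2$. For every $w$ in the cube,

$$\|w_{j+1}-w\|^2\le\|w_j-w\|^2-\delta(w-w_j)^Tg_j+\delta^2 .$$

Summing over $j$ gives $w^T\overline{g_j}\le3\delta$. Put $\theta=\overline{\theta_j}$ and $e=\overline{\theta_jq(z_j)}/\theta$, with $e=0$ if $\theta=0$. We have shown that

$$|(\overline{s_j}-\theta e)_+|\le3\delta. \tag{13}$$

Set $\sigma_{ji}=s_{ji}/\overline{s_{ji}}$, or $\sigma_{ji}=1$ if the denominator vanishes. Together with the compressions of the $C_i$ to $V_{l-1}$, these data form a model.

Consider the round given by Lemma 3.2. By (8), the triple $(y^0,q(z^0),\|z^0\|^2)$ satisfies (12) for every $j$. Hence each $\phi(q(y_j)+s_j)$ is at least the right side of (11). Also

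$$\overline{(s_{ji}-\theta e_i\sigma_{ji})_+}=(\overline{s_{ji}}-\theta e_i)_+ .$$

By (7), (13) and concavity of the square root,

$$\mu\ge(1-\sqrt\delta-\sqrt{162\,\delta})\sqrt{r^*}\ge(1-14\sqrt\delta)\sqrt{r^*}.$$

By (10), every profile occurring in the definition of $\nu$ is attained in the unit ball of $V_l$. The output therefore satisfies

$$r(x)\ge\nu^2\ge\alpha_*\mu^2\ge\alpha_*(1-14\sqrt\delta)^2r^* .$$

Choose $\delta$ small and use (9).

(b) Let the $w_j$ run through a grid of mesh at most $\delta$ in the cube, with $J=(\lceil1/\delta\rceil+1)^m$. Consider the round given by Lemma 3.2. By (8), for every $w$ in the cube there is a $j$ with $\langle w,q(z^0)-\|z^0\|^2q(z_j)\rangle\le3\delta$. The minimax theorem gives a convex combination $e$ of the $q(z_j)$ such that $|(q(z^0)-\|z^0\|^2e)_+|\le3\delta$. Now (7), (10) and (11) show that $r(x)\ge(1-14\sqrt\delta)^2r^*$. Again choose $\delta$ small and use (9). □

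## 4. Random Matrices and the Lower Bound.

We now turn an arbitrary model into a hard problem. Fix $\alpha>\alpha_*$ and a model with $\nu^2<\alpha\mu^2$. Moving each $\sigma_{ji}$ slightly toward $1$, we may assume that all $\sigma_{ji}>0$. Let $n_0$ be the order of the $C_i$, and let $\hat e=\max_ie_i$. Define $\eta>0$ by

$$\frac1{2\eta}=\Big\|\sum_iC_i\Big\|+25k\hat e .$$

Fix positive integers $\kappa$ and $R$ so large that

$$\nu_1:=\nu+2k\sqrt{\hat e/\kappa}\qquad\text{satisfies}\qquad\nu_1^2+\frac{2k}{\eta R}<\alpha\mu^2. \tag{14}$$

Constants in this section depend only on these data. Limits are taken as $m\to\infty$, and "with high probability" means with probability $1-o(1)$.

Put $M=\lfloor m/(RJk)\rfloor$ and $m'=MJk$. We first build a matrix with $m'$ blocks, indexed by $\beta=(\gamma,j,i)$, where $1\le\gamma\le M$, $j$ is taken modulo $J$, and $1\le i\le k$. Let $d$ be the largest multiple of $\kappa$ not exceeding $2^{m-1}$, and put $N=m'd/\kappa$.

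Let $G$ be an $m'd\times N$ matrix with row blocks $G_\beta\in R^{d\times N}$. For a vector $Y$ consisting of parts $y_{\gamma j}\in R^{n_0}$ and one part $z\in R^N$, define

$$F_\beta^TY:=\Big(C_i^{1/2}y_{\gamma j},\ \sqrt{\frac{e_i}{MJd}}\;G_\beta z\Big),\qquad B:=F^TF. \tag{15}$$

The blocks of $B$ have order $n_0+d$, which is at most $2^m$ for large $m$. Up to a permutation, $B$ is the direct sum of a known matrix and a known diagonal scaling of $GG^T$. A product with $B$ thus costs one product with $GG^T$.

We consider two laws for $G$.

* Under the *null law*, $G=G_0$ has independent standard Gaussian entries.
* Under the *planted law*, first draw independent uniform residues $\pi_1,\dots,\pi_M$ modulo $J$. Let $S$ be the diagonal matrix whose block $\beta$ is $\sigma_{j+\pi_\gamma,i}I^{[d]}$. Then draw, independently, a uniform unit vector $u\in R^N$ and a centered Gaussian vector $v$ with covariance $S$. Set

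$$G=G_0(I-uu^T)+vu^T. \tag{16}$$

This is a block version of planting a vector in a random subspace [5]. Write $D:=S-I=\mathrm{diag}\{b_\beta I^{[d]}\}$. By (3),

$$\sum_\beta b_\beta=0\ \text{ for every }\pi,\qquad E\,b_\beta=0\ \text{ for every }\beta. \tag{17}$$

LEMMA 4.1. *With high probability, $r^*(B)\le MJ\nu_1^2$ under the null law, $r^*(B)\ge MJ(\mu^2-o(1))$ under the planted law, and $\eta\|B\|\le1/2$ under both.*

*Proof.* An $a\times N$ standard Gaussian matrix has norm at most $\sqrt a+2\sqrt N$, except with probability $e^{-N/2}$ [4]. With high probability this holds for all $2^{m'}$ unions of row blocks of $G_0$. For any set $\mathcal I$ of blocks, under the null law,

$$\sum_{\beta\in\mathcal I}\|G_\beta z\|\le\sqrt{|\mathcal I|}\,\big(\sqrt{|\mathcal I|d}+2\sqrt N\big)\|z\| .$$

Consequently

$$\sum_\beta\big(\|G_\beta z\|/\sqrt d-\|z\|\big)_+\le2m'\|z\|/\sqrt\kappa .$$

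For $\|Y\|\le1$, inequality (6) and the Cauchy–Schwarz inequality now give

$$\sum_\beta\|F_\beta^TY\|\le\nu\sum_{\gamma,j}\Big(\|y_{\gamma j}\|^2+\frac{\|z\|^2}{MJ}\Big)^{1/2}+\sqrt{\frac{\hat e}{MJ}}\,\frac{2m'}{\sqrt\kappa}\le\sqrt{MJ}\,\nu_1 .$$

Lemma 2.1 yields the first assertion.

Under the planted law take $y_{\gamma j}=y_{j+\pi_\gamma}/\sqrt{MJ}$ and $z=\sqrt\theta\,u$. Then $\|Y\|\le1$ by (3). With high probability, $\|G_\beta u\|^2/d=\sigma_{j+\pi_\gamma,i}+o(1)$ for all $\beta$. Hence $\sum_\beta\|F_\beta^TY\|=\sqrt{MJ}(\mu+o(1))$.

Under either law, $\|G\|\le5\sqrt{m'd}$ with high probability. This gives the last assertion. □

We next show that few products cannot tell the two laws apart. Let $c_1\le0.001$ be a small positive constant, to be fixed in Lemma 4.3, and put

$$p=\lfloor c_1m\rfloor,\qquad T=\lfloor2^{p/2}\rfloor .$$

Then $T\le N^{0.001}$ for large $m$. Fix a deterministic procedure that makes $T$ products with $GG^T$. All estimates below are uniform in this procedure.

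We use the Gaussian conditioning argument of [1, 13]. The queries $L_1,\dots,L_T$ may be assumed orthonormal. At step $t$ we first reveal $G^TL_t$. Write its component orthogonal to $Q_1,\dots,Q_{t-1}$ as $\chi_tQ_t$, with $\chi_t>0$ and $\|Q_t\|=1$. We then reveal $GQ_t$. The data revealed so far determine $GG^TL_t$. The data from all $T$ steps form the *transcript*.

Under the null law, given the first $t-1$ steps, the part of $G$ orthogonal to $L_1,\dots,L_{t-1}$ on the left and to $Q_1,\dots,Q_{t-1}$ on the right is still standard Gaussian. This follows by induction from orthogonal invariance. Hence $\chi_t^2$ is chi-square with $N-t+1$ degrees of freedom, and

$$GQ_t=\chi_tL_t+\zeta_t, \tag{18}$$

where $\zeta_t$ is conditionally a standard Gaussian vector in the complement of $L_1,\dots,L_t$.

Let $L$ and $Q$ have columns $L_t$ and $Q_t$. Let $P_\beta$ be the projection onto row block $\beta$, and put

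$$U:=N^{-1/2}GQ-L,\qquad K_\beta:=L^TP_\beta U .$$

LEMMA 4.2. *Under the null law, with high probability, the following hold for every $\beta$, with errors in operator norm:*

$$U^TP_\beta U=\frac{\kappa}{m'}I+O(N^{-0.44}),\qquad K_\beta=\text{a strictly lower triangular matrix}+O(N^{-0.44}). \tag{19}$$

*Proof.* By (18), each of the quantities

$$\frac{\chi_t}{\sqrt N}-1,\qquad\frac{\zeta_t^TP_\beta\zeta_t-d}{N},\qquad\frac{\zeta_s^TP_\beta\zeta_t}{N}\ \ (s<t),\qquad\frac{L_s^TP_\beta\zeta_t}{\sqrt N}\ \ (s\le t)$$

has second moment $O(1/N)$. There are $O(m'T^2)$ of them. By Chebyshev's inequality, with high probability all are at most $N^{-0.45}$ in absolute value. Column $t$ of $U$ is $(\chi_t/\sqrt N-1)L_t+\zeta_t/\sqrt N$, and $d/N=\kappa/m'$. So (19) holds entrywise with error $O(N^{-0.45})$. Passing to operator norms costs a factor of at most $T$. □

The matrix

$$K:=L^TDU=\sum_\beta b_\beta K_\beta$$

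describes how the procedure would amplify the planted vector. Its norm need not be small. The key point is that its $p$th power is small for most $\pi$.

LEMMA 4.3. *Let $c_1$ be sufficiently small, and fix a transcript satisfying (19). With high probability over an independent choice of $\pi$,*

$$\|(I-K)^{-1}\|\le N^{0.01},\qquad\det(I-K)=1+o(1). \tag{20}$$

*Proof.* By (19), $\|P_\beta U\|^2\le2\kappa/m'$. Since the $P_\beta$ have orthogonal ranges,

$$\sum_\beta K_\beta K_\beta^T\preceq\frac{2\kappa}{m'}I,\qquad\|U\|^2\le2\kappa .$$

The $(s,t)$ entry of $K^p$ is the Euclidean inner product of $b^{\otimes p}$ with a tensor $\Theta_{st}$ that does not depend on $\pi$. Applying the first inequality $p$ times gives

$$\sum_{s,t}\|\Theta_{st}\|^2=\sum_{\beta_1,\dots,\beta_p}\|K_{\beta_1}\cdots K_{\beta_p}\|_F^2\le T(2\kappa/m')^p .$$

Let $b'$ be an independent copy of $b$. For any tensor $\Theta$,

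$$E(\Theta\cdot b^{\otimes p})^2=(\Theta\otimes\Theta)\cdot E\,b^{\otimes2p}\le\|\Theta\|^2\big(E(b^Tb')^{2p}\big)^{1/2}.$$

Grouped by $\gamma$, the product $b^Tb'$ is a sum of $M$ independent bounded terms, which have mean zero by (17). Hoeffding's inequality gives $E(b^Tb')^{2p}\le(C'pm')^p$. Therefore

$$E\|K^p\|_F^2\le T(C''p/m')^{p/2},$$

where $C'$ and $C''$ do not depend on $c_1$. For small $c_1$ the right side is at most $T2^{-p}=o(1)$. So $\|K^p\|\le1/2$ with high probability.

Now $\|K\|\le\|D\|\,\|U\|$ is bounded by a constant independent of $c_1$, and

$$(I-K)^{-1}=(I+K+\dots+K^{p-1})(I-K^p)^{-1}.$$

Since $N\ge2^{m-2}$ for large $m$, a small enough $c_1$ gives the first part of (20).

By (19) there is a matrix $Z$ with $\|Z\|=O(N^{-0.4})$ such that $K-Z$ is strictly lower triangular. Hence

$$1=\det(I-K+Z)=\det(I-K)\,\det\big(I+(I-K)^{-1}Z\big).$$

The last determinant is $1+O(TN^{-0.39})$. □

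LEMMA 4.4. *The total variation distance between the distributions of the transcript under the two laws is $o(1)$.*

*Proof.* Let $f_S$ denote the centered Gaussian density on $R^{m'd}$ with covariance $S$. Given $\pi$ and $u$, the law (16) has density $f_S(Gu)/f_I(Gu)$ with respect to the null law. Given $\pi$, the likelihood ratio of the transcript is thus

$$\mathcal L_\pi=E\big[f_S(Gu)/f_I(Gu)\ \big|\ \text{transcript}\big],$$

where $G$ follows the null law and $u$ is an independent uniform unit vector. We bound it from below when (19) and (20) hold.

Put $a=\sqrt NQ^Tu$ and $\rho=\|a\|^2/N$. Since $L^TG(I-QQ^T)=0$, given the transcript we have

$$Gu=w+Ua,\qquad w:=La+\sqrt{1-\rho}\;\xi,$$

where $\xi$ is standard Gaussian in the complement of the range of $L$ and is independent of $a$. Note that $a=L^Tw$.

Write the density of $w$ as $\psi(w)f_I(w)$. The formula for the marginals of a uniform unit vector gives, for $\rho<1$,

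$$\psi(w)=\frac{\Gamma(\frac N2)\,(1-\rho)^{(N-T-2)/2}\,e^{N\rho/2}}{\Gamma(\frac{N-T}2)\,(N/2)^{T/2}}\cdot(1-\rho)^{-(m'd-T)/2}\exp\Big(-\frac{\rho\,(\|w\|^2-\|a\|^2)}{2(1-\rho)}\Big).$$

Stirling's formula and the expansion of $\log(1-\rho)$ show that $\psi(w)=1+o(1)$ whenever

$$\|a\|\le N^{0.02},\qquad\|w\|^2=m'd+O(N^{0.6}). \tag{21}$$

Completing the square yields the identity

$$f_I(w)\,\frac{f_S(w+Ua)}{f_I(w+Ua)}=f_S(w-DUa)\,\exp\big(\tfrac12a^TU^TDUa\big).$$

Substitute $v'=w-DUa=(I-DUL^T)w$. This linear map has determinant $\det(I-K)$, and $L^Tv'=(I-K)a$. Hence

$$\mathcal L_\pi=\frac1{|\det(I-K)|}\,E\Big[\psi(w)\exp\big(\tfrac12a^TU^TDUa\big)\Big], \tag{22}$$

where now $v'$ has density $f_S$, $a=(I-K)^{-1}L^Tv'$ and $w=v'+DUa$.

By (17), $\mathrm{tr}\,S=m'd$. So with high probability $\|L^Tv'\|\le N^{0.01}$ and $\|v'\|^2=m'd+O(N^{0.6})$. By (20) and the boundedness of $DU$, these two bounds imply (21). Moreover, (17) and (19) give $\|U^TDU\|=O(N^{-0.4})$. The integrand in (22) is therefore $1+o(1)$ with high probability, and it is always nonnegative. It follows that $\mathcal L_\pi\ge1-o(1)$.

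By Lemmas 4.2 and 4.3, the full likelihood ratio $\mathcal L=E_\pi\mathcal L_\pi$ is at least $1-o(1)$ with high probability under the null law. The total variation distance is $E(1-\mathcal L)_+$, which tends to zero. □

THEOREM 4.5. *For every $\alpha>\alpha_*$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $n_1,\dots,n_m\ge2^m$. For every method using at most $2^{cm}$ products, there is a positive definite $A$, with all $A_{ii}=I$, on which the method returns an $\alpha$-solution with probability less than $1/10$.*

*Proof.* Let $\tilde B$ be the $R\times R$ array of copies of $B$. It has $Rm'\le m$ diagonal blocks. Pad it with zeros to obtain blocks of orders $n_1,\dots,n_m$. Define

$$A=\eta\tilde B+\Delta,\qquad\Delta:=\mathrm{diag}\{I-\eta\tilde B_{ii}\}.$$

Then $A_{ii}=I$. A product with $A$ costs at most $m+1$ products with $B$.

If $\eta\|B\|\le1/2$, then $\frac12I\preceq\Delta\preceq I$, so $A$ is positive definite. The form $x^T\tilde Bx$ is the form of $B$ evaluated at the sum of the $R$ corresponding parts of $x$. For feasible $x$, each block of this sum has norm at most $R$. By convexity $r^*(\tilde B)=R^2r^*(B)$, and so

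$$\eta R^2r^*(B)\le r^*(A)\le\eta R^2r^*(B)+m .$$

Put

$$r_0:=\eta R^2MJ\Big(\nu_1^2+\frac{2k}{\eta R}\Big).$$

We have $m\le2RMJk$ for large $m$. By Lemma 4.1 and (14), with high probability $r^*(A)\le r_0$ under the null law and $\alpha r^*(A)>r_0$ under the planted law.

Take $c=c_1/4$. Suppose a method using at most $2^{cm}$ products succeeds with probability at least $1/10$ on every matrix of the stated kind. Run it, compute $r(x)$ with one more product, and test whether $r(x)>r_0$. This event has probability $o(1)$ under the null law and at least $1/10-o(1)$ under the planted law.

For large $m$ the test uses at most $(m+1)(2^{cm}+1)\le T$ products with $GG^T$. Applying Lemma 4.4 to each value of the method's random seed shows that the two probabilities differ by $o(1)$. This is a contradiction. □

## 5. Conclusion and Future Research.

Theorems 2.2 and 4.5 apply directly to the iterations in [3]. Take Horst's algorithm, or its Gauss–Seidel or SOR form, with starting points, shifts and relaxation parameters chosen in any way from the products already computed. There is an absolute constant $c'>0$ such that, for large $m$ and $n_i=2^m$, some matrix with $A_{ii}=I$ defeats $2^{c'm}$ runs of $2^{c'm}$ sweeps each. With probability above $9/10$, no iterate of any run reaches 92.8% of the absolute maximum. In these dimensions the number of products needed is a positive power of $n$, whereas $(\log n)^{O(1)}$ products reach 88% by Theorem 3.3.

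Several questions remain. We have not determined $\alpha_*$, and we have no reason to believe that either bound in Theorem 2.2 is exact. Any model with a smaller ratio $\nu/\mu$ would extend the explicit range of Theorem 4.5. The behavior at $\alpha=\alpha_*$ is also open. Finally, the exponent of $m$ in Theorem 3.3(a) grows as $\alpha$ approaches $\alpha_*$, and it would be useful to know whether one exponent serves for all $\alpha<\alpha_*$.

## REFERENCES

[1] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, Proc. COLT, 2020; arXiv:1911.02212.

[2] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory Comput.*, 13(2017), article 15.

[3] M. T. Chu and J. L. Watterson, On a multivariate eigenvalue problem, Part I: Algebraic theory and a power method, *SIAM J. Sci. Comput.*, 14(1993), 1089–1106.

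[4] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[5] L. Demanet and P. Hand, Scaling law for recovering the sparsest element in a subspace, *Inf. Inference*, 3(2014), 295–309.

[6] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, *J. Mach. Learn. Res.*, 12(2011), 2121–2159.

[7] M. Hanafi and J. M. F. ten Berge, Global optimality of the successive Maxbet algorithm, *Psychometrika*, 68(2003), 97–103.

[8] P. Horst, Relations among m sets of measures, *Psychometrika*, 26(1961), 129–149.

[9] J. Kuczyński and H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM J. Matrix Anal. Appl.*, 13(1992), 1094–1122.

[10] R. A. Meyer, W. Swartworth and D. P. Woodruff, Understanding the Kronecker matrix-vector complexity of linear algebra, arXiv:2502.08029, 2025.

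[11] Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, *Optim. Methods Softw.*, 9(1998), 141–160.

[12] P. Raghavendra and D. Steurer, Towards computing the Grothendieck constant, Proc. SODA, 2009, 525–534.

[13] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. STOC, 2018; arXiv:1804.01221.

[14] L.-H. Zhang and M. T. Chu, Computing absolute maximum correlation, *IMA J. Numer. Anal.*, 32(2012), 163–184.

[15] L.-H. Zhang, L.-Z. Liao and L.-M. Sun, Towards the global solution of the maximal correlation problem, *J. Global Optim.*, 49(2011), 91–107.

[16] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, Proc. ICML, 2003, 928–936.
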